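# Selecting the Basis of the Splitting Preconditioner in Linear Memory: a Randomized $\tilde O(N^{9/4})$ Algorithm for the Rank Profile

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The Splitting preconditioner for the Interior Point Method is built from the first linearly independent columns of the reordered constraint matrix, that is, from its column rank profile. These columns are usually found by elimination, which may need quadratic memory even for a sparse matrix. We show that this cost is avoidable. Let $N$ be the number of nonzero entries plus the numbers of rows and columns. A Monte Carlo algorithm in exact arithmetic finds the column rank profile, over any field, with $\tilde O(N^{9/4})$ operations and $O(N)$ memory, without fast matrix multiplication. With fast matrix multiplication and more memory, $\tilde O(N^{2.124})$ operations suffice. The main tool is an identity by which one small block of an inverse matrix tests the ranks of many nested sets of columns. A second Monte Carlo algorithm finds all the pivot positions, with exponent $5/2$ in linear memory and $2.248$ with fast matrix multiplication. The same exponents follow for the persistence barcode of a simplicial filtration.

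**Keywords:** Interior Point Method, Splitting preconditioner, rank profile, sparse matrices, persistent homology.

## 1 INTRODUCTION

Each iteration of an Interior Point Method (IPM) for linear programming solves systems with a matrix $A\Theta A^T$, where $A$ is the constraint matrix and $\Theta$ is a positive diagonal matrix. When its Cholesky factor does not fit in memory, a preconditioned Conjugate Gradient Method is used instead. Hybrid approaches begin with an incomplete Cholesky factorization and change to the Splitting Preconditioner (SP) of Oliveira and Sorensen [18] near the solution, see [1, 11, 23].

The SP sorts the columns of $A$ and keeps each column that is independent of its predecessors. The resulting set of indexes is called the *column rank profile*. Monteiro, O'Neal and Tsuchiya [17] proved that sorting by the entries of $\Theta$ gives a condition number bounded independently of the IPM iteration. Heredia, Castro and Oliveira [11] extended this result to an ordering that favors sparse columns. Their motivation was that the columns are identified by an LU factorization of $A$, whose fill-in can exhaust the memory that the iterative method was meant to save. Their ordering helps in experiments, but it gives no bound on the fill-in. This raises the question of how fast the same columns can be found with no more memory than $A$ occupies.

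To compare earlier work, consider a matrix with dimensions and number of nonzero entries of order $n$. Let $\omega>2$ be such that matrices of order $n$ can be multiplied in $O(n^\omega)$ operations. Fast elimination finds the rank profile in $O(n^\omega)$ operations and quadratic memory, see [7]. The algorithm of Storjohann and Yang [22] is faster for small rank, as is the algorithm of [5] for an arbitrary basis, but neither improves the exponent when the rank is of order $n$.

Krylov methods compute a single rank in $\tilde O(n^2)$ operations and linear memory, see [9, 13, 24], where $\tilde O$ hides logarithmic factors. The profile consists of $n$ ranks. Bisection, as used by Chen and Kerber [4], saves rank computations on favorable inputs and remains cubic in the worst case. Exponents below $\omega$ are known for other problems on sparse matrices, such as inversion, see [3, 8], and Smith forms modulo $p^2$, see [10]. To our knowledge, no such exponent was known for the rank profile, and no subcubic bound was known in linear memory.

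In this paper we obtain both. For a matrix of rank $r$ and input size $N$, the rank profile is computed in $\tilde O(rN+r^{3/2}N^{3/4})$ operations and $O(N)$ memory. Fast matrix multiplication, with more memory, gives the exponents $2.124$ and $2+\frac{\omega-2}{2\omega-2}<\omega$. The first is also below the exponent $2.2131$ obtained in [3] for sparse inversion.

We then compute the rank profile matrix of [7], which records the pivot row of each selected column. This gives persistence barcodes in less than the $O(n^\omega)$ operations of [16], or in subcubic time with linear memory.

All the algorithms use exact arithmetic and may fail with small probability. For rational data of logarithmic length, arithmetic modulo one small prime is enough. In the SP, the results concern the selection of the basis, and not the later solution of systems with it.

## 2 THE BASIS OF THE SPLITTING PRECONDITIONER

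Let $A$ be a nonzero $m\times n$ matrix of rank $r$ over a field $\mathbb F$, with columns $A_j$ and submatrices $A[I,J]$. Define

$$\mathcal F_j=\operatorname{span}\{A_1,\dots,A_j\},\qquad \rho(j)=\dim\mathcal F_j,\qquad N=\operatorname{nnz}(A)+m+n .$$

The column rank profile is $\mathscr B=\{j:\rho(j)>\rho(j-1)\}$. The row rank profile is the column rank profile of $A^T$.

In the IPM, $A$ is real, with full row rank and no zero column. With $B=A[:,\mathscr B]$, the SP is $P=B\Theta_{\mathscr B}^{1/2}$, and

$$P^{-1}A\Theta A^TP^{-T}=YY^T,\qquad Y=\Theta_{\mathscr B}^{-1/2}B^{-1}A\,\Theta^{1/2}.$$

In [11] the columns are first sorted by nonincreasing $\theta_j^{1/2}/\operatorname{nnz}(A_j)$. Put $K=\max_j\operatorname{nnz}(A_j)$. Each $A_j$ is a combination of basic columns of index at most $j$, so $|Y|\le K|B^{-1}A|$ entrywise. Since $Y$ contains the identity as a set of columns, $YY^T$ has no eigenvalue below one. This is the argument of [11, Theorem 4.1], and it gives

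$$\kappa(P^{-1}A\Theta A^TP^{-T})\le K^2\|B^{-1}A\|_F^2\le mK^2\|B^{-1}A\|_2^2. \tag{2.1}$$

An arbitrary basis has no such guarantee. From now on the order of the columns is given, and the task is to compute $\mathscr B$.

## 3 RANDOM PROJECTIONS AND CONJUGATE DIRECTIONS

We count operations on field elements and on words of $O(\log N)$ bits, and we measure memory in the same units. Fix a constant $\beta>0$. *With high probability* means with probability $1-O(N^{-\beta})$.

Random elements are drawn independently and uniformly from a finite set $\Omega\subset\mathbb F$ with $|\Omega|\ge N^{\beta+5}$. A field that is too small is replaced by an extension with $N^{O(1)}$ elements. This preserves ranks, each element occupies $O(1)$ words, and the time grows by a polylogarithmic factor. We use the Schwartz–Zippel lemma [21]: a nonzero polynomial of degree $d$ vanishes at a random point with probability at most $d/|\Omega|$.

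A matrix is called *fast* if its dimensions are $O(N)$ and both it and its transpose can be applied to a vector in $\tilde O(N)$ operations and $O(N)$ memory. The matrix $A$ is fast. So are submatrices of fast matrices, and products of a bounded number of them.

### 3.1 Staircase Hankel matrices

Given thresholds $1\le t_1\le\dots\le t_l\le n$, a *random staircase* is the $n\times l$ matrix

$$X_{ji}=\begin{cases}h_{j+i},& j\le t_i,\\ 0,& j>t_i,\end{cases}$$

where $h_2,\dots,h_{n+l}$ are random. If all thresholds equal $n$, it is a *random Hankel matrix*.

A product with a Hankel matrix is a polynomial multiplication, which takes nearly linear time and linear memory, see [2]. A staircase of dimensions $O(N)$ is fast as well. Indeed, let $i$ be its middle column. The rows $\le t_i$ and columns $\ge i$ form a Hankel block. All other nonzero entries lie in two staircases with disjoint rows and columns, each with at most $l/2$ columns. The recursion has $O(\log N)$ levels, each of cost $\tilde O(N)$.

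Random Toeplitz and Hankel projections are standard, see [13]. The next formula is a case of Rado's theorem [19] when the entries of $X$ are independent variables. We need it for the structured matrix.

**Lemma 3.1.** *Let $C$ be a fixed matrix with $n$ columns, and let $c(j)$ be the rank of its first $j$ columns. For a random staircase $X$, with probability at least $1-l/|\Omega|$,*

$$\operatorname{rank}(CX)=\min\Big\{l,\ \min_{1\le i\le l}\big(c(t_i)+l-i\big)\Big\}. \tag{3.1}$$

*In particular, a random Hankel matrix gives $\operatorname{rank}(CX)=\min\{l,\operatorname{rank}C\}$.*

**Proof.** The first $i$ columns of $CX$ have rank at most $c(t_i)$, which proves the upper bound.

Denote the right-hand side of (3.1) by $p$, assume $p\ge1$, and put $z=l-p$. Then $c(t_{z+b})\ge b$ for $b=1,\dots,p$. Hence the first $p$ indexes $j_1^*<\dots<j_p^*$ of the column rank profile of $C$ satisfy $j_b^*\le t_{z+b}$. Let $C_0$ consist of $p$ rows of $C$ on which these columns are independent, and let $X_0$ consist of the last $p$ columns of $X$. By the Cauchy–Binet formula,

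$$\det(C_0X_0)=\sum_{I=\{j_1<\dots<j_p\}}\det C_0[:,I]\,\det X_0[I,:]. \tag{3.2}$$

Regard the $h_i$ as variables, and order monomials lexicographically with $h_2\succ h_3\succ\cdots$. There are two cases for $I$.

Case 1. Some $j_b>t_{z+b}$. Then $X_0[I,:]$ vanishes on rows $b,\dots,p$ and columns $1,\dots,b$, so its determinant is zero.

Case 2. All $j_b\le t_{z+b}$. Then the leading monomial of $\det X_0[I,:]$ is the diagonal product $\prod_bh_{j_b+z+b}$. To see this, take any other nonzero term of the expansion, and let $b$ be the first row where it leaves the diagonal. Among the rows and columns $\ge b$, the variable of smallest subscript occurs only in position $(b,b)$. The other term misses this position, so it is smaller.

The subscripts $j_b+z+b$ increase strictly, so the leading monomial determines $I$. The minors of Case 2 are therefore linearly independent. The set $\{j_b^*\}$ belongs to Case 2 and has a nonzero coefficient in (3.2). Thus (3.2) is a nonzero polynomial of degree $p\le l$, and the Schwartz–Zippel lemma applies. □

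By transposition, the statement on Hankel matrices also holds for multiplication on the left.

### 3.2 Blocks of an inverse matrix

Let $M$ be a square matrix of order $l$. Choose random diagonal matrices $D,E$ and a random vector $v$, and define

$$G=M^TDM,\qquad T=EG,\qquad \langle x,y\rangle=x^TGy .$$

Starting with $p_0=v$, compute

$$\gamma_i=\langle p_i,p_i\rangle,\qquad p_{i+1}=Tp_i-\frac{\langle Tp_i,p_i\rangle}{\gamma_i}\,p_i-\frac{\langle Tp_i,p_{i-1}\rangle}{\gamma_{i-1}}\,p_{i-1}, \tag{3.3}$$

where the last term is omitted for $i=0$. The run *succeeds* if $\gamma_0,\dots,\gamma_{l-1}$ are all nonzero.

The expansion of an inverse in conjugate directions goes back to Hestenes and Stiefel [12]. The use of random diagonal scalings to avoid breakdown over finite fields is due to Eberly and Kaltofen [9], building on [24]. We include a proof of the form that is needed here.

**Lemma 3.2.** *If $M$ is singular, the run does not succeed. If $M$ is nonsingular, it succeeds with probability at least $1-3l^3/|\Omega|$, and then*

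$$M^{-1}=\sum_{i=0}^{l-1}p_iw_i^T,\qquad w_i=\gamma_i^{-1}DMp_i. \tag{3.4}$$

**Proof.** The matrix $T$ is self-adjoint for the form $\langle\cdot,\cdot\rangle$. By induction, the $p_i$ are pairwise orthogonal as long as they are defined, because $\langle Tp_i,p_j\rangle=\langle p_i,Tp_j\rangle=0$ for $j\le i-2$.

If the run succeeds, their Gram matrix is nonsingular. Hence $G$ and $M$ are nonsingular and $G^{-1}=\sum_ip_ip_i^T/\gamma_i$. Since $M^{-1}=G^{-1}M^TD$, we obtain (3.4).

Now assume that $M$ is nonsingular. For $1\le k\le l$ put

$$\Phi_k=\det\big(\langle T^iv,T^jv\rangle\big)_{0\le i,j<k}.$$

This is a polynomial of degree at most $2k^2+k\le3k^2$ in the entries of $D,E,v$. Whenever $p_0,\dots,p_{k-1}$ are defined, $\Phi_k=\gamma_0\cdots\gamma_{k-1}$. It suffices to prove that each $\Phi_k$ is a nonzero polynomial, and for this we may choose values in the algebraic closure of $\mathbb F$.

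Let $G_k$ be the leading block of $G$ of order $k$. We have

$$\det G_k=\sum_{|I|=k}\det M[I,1..k]^2\prod_{i\in I}D_{ii},$$

which is a nonzero polynomial. Fix $D$ so that every $G_k$ is nonsingular.

We claim that $E_kG_k$ has distinct nonzero eigenvalues for some diagonal $E_k$. This is clear for $k=1$. Given $E_{k-1}$, the choice $E_k=\operatorname{diag}(E_{k-1},0)$ gives the eigenvalues of $E_{k-1}G_{k-1}$ together with zero, and these are distinct. So the discriminant of the characteristic polynomial is a nonzero polynomial in $E_k$. The determinant is also a nonzero polynomial, and the claim follows.

Take $E=\operatorname{diag}(E_k,0)$ and $v=(v_k,0)$, where $v_k$ is a cyclic vector of $E_kG_k$. Then $\Phi_k$ equals $\det G_k$ times the squared determinant of a nonsingular Krylov matrix. □

Fix an integer $s$ with $1\le s\le r$. A *sweep* is one run of (3.3) on a fast matrix $M$ of order at most $2r$. Suppose that $U$ and $V^T$ can be applied to vectors in $\tilde O(N)$ operations and $O(N)$ memory. By (3.4),

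$$UM^{-1}V=\sum_i(Up_i)(V^Tw_i)^T. \tag{3.5}$$

A sweep is allowed to return either

(i) the whole matrix (3.5), if it has at most $2s$ rows and $2s$ columns, or

(ii) only its diagonal, if it is square of order $O(N)$.

The cost of a sweep includes an elimination on a dense matrix of dimensions at most $2s$, or on its diagonal blocks. Ranks and pivot positions of such a matrix take $O(s^3)$ operations and $O(s^2)$ memory, or $O(s^\omega)$ operations by [7].

**Lemma 3.3.** *A sweep takes*

*(a) $\tilde O(rN)$ operations and $O(N)$ memory if $s\le\lceil N^{1/2}\rceil$, without fast matrix multiplication;*

*(b) $\tilde O(N^2)$ operations if $s\le\lceil N^{1/(\omega-1)}\rceil$ or $s\le\lceil N^{0.752}\rceil$.*

**Proof.** The recurrence stores a bounded number of vectors. Together with the products $Up_i$ and $V^Tw_i$, it costs $\tilde O(rN)$ operations. This covers sweeps of type (ii).

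For type (i) in (a), add the terms of (3.5) as they are produced. This takes $O(rs^2)$ operations and $O(s^2)$ memory.

For (b), store the vectors and evaluate (3.5) as a product of a $2s\times2r$ matrix and a $2r\times2s$ matrix. Square blocks give $O(rs^{\omega-1})$ operations, which proves the first case.

For the second case, let $\omega(\lambda)$ be the exponent of the product of an $x\times x^\lambda$ matrix and an $x^\lambda\times x$ matrix. This function is convex [15], with $\omega(1)<2.38$ and $\omega(1.5)<2.80$ [14]. Thus $\omega(\lambda)<1.54+0.84\lambda$ on $[1,1.5]$, and $0.752\,\omega(1/0.752)<1.999$. In both cases the dense elimination costs $O(N^2)$. □

The rank of a fast matrix $C$ of rank at most $r$ is found with $O(\log N)$ sweeps. To test whether $\operatorname{rank}C\ge l$, run (3.3) on the $l\times l$ matrix $H_1CH_2$, with $H_1,H_2$ random Hankel matrices. By Lemmas 3.1 and 3.2, the test errs with probability $O(N^3/|\Omega|)$ and never accepts wrongly. Doubling $l$ and then bisecting gives the rank, using only orders $l\le2r$. We call this the *rank routine*. It requires no prior knowledge of $r$ or $s$.

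## 4 NEW ALGORITHMS

In Sections 4.1 and 4.2, $A$ is a fast $r\times n$ matrix of rank $r$.

### 4.1 Testing many ranks with one block

Consider *checkpoints* $1\le j_1<\dots<j_k\le n$ and known integers $\ell_a$ such that

$$0\le\ell_1<\dots<\ell_k,\qquad e_a:=\rho(j_a)-\ell_a\ge0 . \tag{4.1}$$

We call $e_a$ the *slack* of checkpoint $a$. The idea is to choose a random basis of $\mathbb F^r$ whose first $\ell_a$ vectors lie in $\mathcal F_{j_a}$, for every $a$.

Put $\ell_0=0$. Let $X$ be the $n\times r$ random staircase with thresholds

$$t_i=j_a\quad(\ell_{a-1}<i\le\ell_a),\qquad t_i=n\quad(\ell_k<i\le r),$$

and let $M=AX$. Given $1\le\delta\le r$, choose independent random Hankel matrices $Z$ of size $n\times\delta$ and $W$ of size $\delta\times r$. Let $\Pi_b$ extract the coordinates $\ell_b+1,\dots,r$ of a vector, and define

$$V_a=A[:,1..j_a]\,Z[1..j_a,:],\qquad U_b=W[:,\ell_b+1..r]\,\Pi_b .$$

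**Proposition 4.1.** *Assume (4.1) and fix $1\le a\le b\le k$. With probability at least $1-4r/|\Omega|$, the matrix $M$ is nonsingular and*

$$\operatorname{rank}\big(U_bM^{-1}V_a\big)=\min\{\delta,\,e_a,\,e_{a+1},\dots,e_b\}. \tag{4.2}$$

**Proof.** We apply Lemma 3.1 four times, each with failure probability at most $r/|\Omega|$. By (4.1), $\rho(t_i)\ge i$ for every $i$. The first application shows that $M$ is nonsingular.

Let $\mathcal L$ be the span of the first $\ell_b$ columns of $M$. It is the kernel of $\Pi_bM^{-1}$. Therefore

$$\operatorname{rank}\big(\Pi_bM^{-1}A[:,1..j_a]\big)=\dim(\mathcal F_{j_a}+\mathcal L)-\ell_b . \tag{4.3}$$

To compute this dimension, let $C$ represent $A$ followed by the quotient map $\mathbb F^r\to\mathbb F^r/\mathcal F_{j_a}$. It does not depend on $X$. For $j\ge j_a$, its first $j$ columns have rank $\rho(j)-\rho(j_a)$. Since the first $\ell_a$ columns of $M$ lie in $\mathcal F_{j_a}$,

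$$\dim(\mathcal F_{j_a}+\mathcal L)=\rho(j_a)+\operatorname{rank}(CX'),$$

where $X'$ consists of the columns $\ell_a+1,\dots,\ell_b$ of $X$.

The matrix $X'$ is itself a random staircase, so (3.1) applies. Its number of columns is

$$\ell_b-\ell_a=e_a+\ell_b-\rho(j_a).$$

For $a<u\le b$, among its columns with threshold $j_u$, the last gives the smallest term in (3.1). That term is

$$\rho(j_u)-\rho(j_a)+\ell_b-\ell_u=e_u+\ell_b-\rho(j_a).$$

It follows that $\dim(\mathcal F_{j_a}+\mathcal L)=\ell_b+\min_{a\le u\le b}e_u$. Thus the rank in (4.3) equals $\min_{a\le u\le b}e_u$.

Finally, $U_bM^{-1}V_a$ is the matrix in (4.3) multiplied on the right by a random Hankel matrix with $\delta$ columns, and on the left by one with $\delta$ rows. Two more applications of Lemma 3.1 give (4.2). □

The block in (4.2) has order $\delta$, however long the range $[a,b]$ is. Moreover, $M$ does not depend on the range, so one sweep can evaluate (4.2) for several ranges.

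To do this for $p$ ranges with $p\delta=O(N)$, stack the matrices $U_b$ into $U$ and place the matrices $V_a$ side by side in $V$. The required matrices are the diagonal blocks of $UM^{-1}V$.

The product $V^Ty$ is obtained as follows. Compute $A^Ty$, cut it at the $p$ positions $j_a$, multiply each piece by the corresponding Hankel block of $Z^T$, and take prefix sums. This costs $\tilde O(N+p\delta)=\tilde O(N)$ operations and $O(N)$ memory. Products with $U$ are obtained in the same way with suffix sums.

Consequently, if $\delta\le s$, a sweep of type (i) evaluates $\lfloor2s/\delta\rfloor\ge s/\delta$ ranges. If $\delta=1$, a sweep of type (ii) evaluates any list of disjoint ranges.

### 4.2 Raising the lower bounds simultaneously

Algorithm 1 raises all the bounds $\ell_a$ in steps of $\delta$. Before each step, it uses (4.2) to locate and remove the checkpoints whose bounds would become invalid.

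**Algorithm 1:** Find the ranks at given checkpoints.

**input:** Checkpoints and bounds satisfying (4.1), and a step $1\le\delta\le s$.
**output:** The ranks $\rho(j_1),\dots,\rho(j_k)$.

While checkpoints remain, perform the following *pass*.

1. Number the remaining checkpoints $1,\dots,k'$ in order, and start a list containing only the range $[1,k']$.
2. While the list is not empty, evaluate (4.2) for all its ranges. For each range $[a,b]$, with value $\mu$:
   - if $\mu=\delta$, discard it;
   - if $\mu<\delta$ and $a=b$, record $\rho(j_a)=\ell_a+\mu$ and discard it;
   - otherwise, replace it by its two halves.
3. Remove the recorded checkpoints, and add $\delta$ to the bounds of all the others.

**Proposition 4.2.** *Suppose that all initial slacks are at most $g$ and that every evaluation of (4.2) is correct. Then Algorithm 1 is correct and uses*

$$\tilde O\Big(1+\frac g\delta+\frac{k\delta}{s}\Big)$$

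*sweeps. If $\delta=1$, it uses $\tilde O(1+g)$ sweeps.*

**Proof.** A range has value less than $\delta$ exactly when it contains a checkpoint with slack less than $\delta$. So a pass records precisely these checkpoints, with their correct ranks. The other slacks decrease by $\delta$ and remain nonnegative, and the bounds remain strictly increasing. Hence (4.1) is preserved, and there are at most $1+g/\delta$ passes.

Consider a pass that records $f$ checkpoints. It evaluates $O(\log N)$ lists. The ranges in each list are disjoint, and at most $f$ of them are split, so every list has at most $1+2f$ ranges. A list therefore needs at most

$$1+(1+2f)\delta/s\le2+2f\delta/s$$

sweeps, and only one if $\delta=1$. Each checkpoint is recorded once, so the values of $f$ add up to $k$. Summing over the passes proves both bounds. □

### 4.3 Computation of the basic indexes

Algorithm 2 maintains disjoint intervals of column indexes that cover $\mathscr B$, together with the number of basic indexes in each one. Only a few intervals can have a large count, and these are treated by the rank routine. The others have small slack and are treated together by Algorithm 1. The *first half* of an interval $J$ consists of its first $\lceil|J|/2\rceil$ indexes.

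**Algorithm 2:** Find the column rank profile.

**input:** A nonzero $m\times n$ matrix $A$.
**output:** The set $\mathscr B$.

1. Compute $r$ by the rank routine. Replace $A$, implicitly, by $HA$, where $H$ is an $r\times m$ random Hankel matrix.
2. Choose $1\le s\le r$ and put $q=\lceil2\sqrt{r/s}\,\rceil$. Start with the interval $[1,n]$, with count $r$.
3. Repeat $\lceil\log_2n\rceil$ times:
   - Let $J_1<\dots<J_k$ be the intervals, with counts $d_a$. Let $j_a$ be the last index of the first half of $J_a$, and put $\ell_a=d_1+\dots+d_{a-1}$.
   - For each $a$ with $d_a>r/q$, compute $\rho(j_a)$ by the rank routine.
   - Divide the other checkpoints into classes $g/2<d_a\le g$, where $g=1,2,4,\dots$. Apply Algorithm 1, with $\delta=\lceil g/q\rceil$, to each nonempty class and a copy of its bounds.
   - Replace each $J_a$ by its halves, with counts $\rho(j_a)-\ell_a$ and $d_a-\rho(j_a)+\ell_a$. Discard the halves with count zero.
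4. Return the union of the intervals.

**Theorem 4.1.** *Let $A$ be a nonzero matrix of rank $r$ over any field. In exact arithmetic, Algorithm 2 returns its column rank profile with high probability, using $\tilde O(\sqrt{r/s})$ sweeps. For suitable choices of $s$, it takes*

1. *$\tilde O(rN+r^{3/2}N^{3/4})\subseteq\tilde O(N^{9/4})$ operations and $O(N)$ memory, without fast matrix multiplication;*
2. *$\tilde O(N^{2.124})$ operations, or $\tilde O\big(N^{2+(\omega-2)/(2\omega-2)}\big)$ operations, with fast matrix multiplication and $\tilde O(N^2)$ memory.*

**Proof.** Assume first that no random choice fails.

*Correctness.* By Lemma 3.1, $HA$ has rank $r$. It therefore has the same kernel as $A$, and the same column rank profile. It is also fast.

By induction, the intervals cover $\mathscr B$ and $d_a=|J_a\cap\mathscr B|\ge1$. Indeed, if this holds at the start of a repetition, then $\ell_a$ is the number of basic indexes before $J_a$. So the slack $\rho(j_a)-\ell_a$ is the number of basic indexes in the first half of $J_a$. It lies between $0$ and $d_a$, condition (4.1) holds in each class, and the new counts are correct. At the end all intervals are singletons, and their union is $\mathscr B$.

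*Number of sweeps.* Consider one repetition. Since $\sum_ad_a=r$, fewer than $q$ intervals are treated by the rank routine.

A nonempty class $g$ has slacks at most $g$, contains $k_g\le2r/g$ checkpoints, and satisfies $g\le2r/q$. There are two cases.

Case 1. If $g\le q$, then $\delta=1$, and Proposition 4.2 gives $\tilde O(q)$ sweeps.

Case 2. If $g>q$, then

$$\delta\le\frac{2g}{q}\le\frac{4r}{q^2}\le s,\qquad \frac g\delta\le q,\qquad \frac{k_g\delta}{s}\le\frac{4r}{qs}\le q .$$

So the step $\delta$ is admissible, and Proposition 4.2 again gives $\tilde O(q)$ sweeps.

There are $O(\log N)$ classes and $O(\log N)$ repetitions. The total is $\tilde O(q)=\tilde O(\sqrt{r/s})$.

*Operations and memory.* Between sweeps we store only $A$, the generators of $H$, and $O(N)$ integers. The bookkeeping costs $\tilde O(N)$ per sweep.

For item 1, take $s=\min\{r,\lceil N^{1/2}\rceil\}$. Then $\sqrt{r/s}\le1+r^{1/2}N^{-1/4}$, and Lemma 3.3(a) applies.

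For item 2, take $s=\min\{r,\lceil N^\sigma\rceil\}$, with $\sigma=0.752$ or $\sigma=1/(\omega-1)$. Lemma 3.3(b) gives $\tilde O(N^{2+(1-\sigma)/2})$ operations. It also bounds the memory of each sweep by $\tilde O(N^2)$.

*Probability.* Every sweep uses new random matrices, including $X$, $Z$ and $W$. Conditional on the earlier answers being correct, a sweep fails with probability $O(N^3/|\Omega|)$. This follows from Lemmas 3.1 and 3.2 and from a union bound in Proposition 4.1 over its $O(N)$ ranges. There are $\tilde O(N)$ sweeps, so the total failure probability, including the choice of $H$, is $\tilde O(N^4)/|\Omega|=O(N^{-\beta})$. A run that produces inconsistent counts or exceeds the stated bounds is stopped and counted as a failure. □

### 4.4 Computation of the pivot positions

Let $\rho(i,j)$ be the rank of $A[1..i,1..j]$. The *rank profile matrix* of [7] is given by

$$(\mathcal R_A)_{ij}=\rho(i,j)-\rho(i-1,j)-\rho(i,j-1)+\rho(i-1,j-1). \tag{4.4}$$

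For a subspace $\mathcal E$, let $\operatorname{lead}\mathcal E$ be the set of positions of the first nonzero entries of its nonzero vectors. This set has $\dim\mathcal E$ elements, and it is the row rank profile of any matrix with column space $\mathcal E$. Thus $(\mathcal R_A)_{ij}=1$ when $i\in\operatorname{lead}\mathcal F_j\setminus\operatorname{lead}\mathcal F_{j-1}$, and all other entries are zero.

We find these $r$ positions by processing the columns in batches, as in algorithms with lookahead [20]. The search for pivot rows by random compression is in the spirit of [5, 22]. The sweeps supply the small pieces of the Schur complements that are needed.

**Theorem 4.2.** *Let $A$ be a nonzero matrix of rank $r$ over any field. In exact arithmetic, the nonzero positions of $\mathcal R_A$ can be found with high probability, using $\tilde O(r/s)$ sweeps. This takes*

1. *$\tilde O(rN+r^2N^{1/2})\subseteq\tilde O(N^{5/2})$ operations and $O(N)$ memory, without fast matrix multiplication;*
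2. *$\tilde O(N^{2.248})$ operations, or $\tilde O\big(N^{2+(\omega-2)/(\omega-1)}\big)$ operations, with fast matrix multiplication and $\tilde O(N^2)$ memory.*

**Proof.** Deleting a row or a column that depends on earlier ones does not change the rank of any leading submatrix. Therefore the rank profile matrix is determined by the submatrix on the row and column rank profiles. After applying Theorem 4.1 to $A$ and $A^T$, we may assume that $A$ is nonsingular of order $r$.

Suppose that the first $j$ columns of $\mathcal R_A$ are known. Then $I=\operatorname{lead}\mathcal F_j$ is known, and $M=A[I,1..j]$ is nonsingular. Let $J$ consist of the next $\min\{s,r-j\}$ column indexes, and define

$$S=A[:,J]-A[:,1..j]\,M^{-1}A[I,J],$$

with $S=A[:,J]$ when $j=0$.

The first $l$ columns of $S$ span a subspace $\mathcal E_l\subset\mathcal F_{j+l}$ of dimension $l$, whose vectors vanish on $I$. Hence $I$ and $\operatorname{lead}\mathcal E_l$ are disjoint subsets of $\operatorname{lead}\mathcal F_{j+l}$. They have $j+l$ elements in total, so they form the whole set. It follows that $\mathcal R_A[:,J]=\mathcal R_S$.

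We do not store $S$. For any fast matrix $Q$ with at most $2s$ rows, the matrix

$$QS=QA[:,J]-\big(QA[:,1..j]\big)M^{-1}A[I,J]$$

is obtained by one sweep of type (i) and at most $s$ further products with fast matrices.

To find the row rank profile $I'$ of $S$, maintain disjoint row intervals that cover $I'$, with their positive counts $d_a$. Start from $[1,r]$ with count $|J|$. In each round, split every interval into halves. For each nonempty half of interval $a$, in order, form $d_a$ combinations of its rows by a random Hankel matrix. This defines a fast $Q$ with at most $2|J|$ rows.

Modulo the preceding rows of $S$, a half of interval $a$ has rank at most $d_a$. By Lemma 3.1, its $d_a$ combinations span the same quotient space as the half itself. Rows outside the intervals depend on earlier rows. By induction, the rows of $QS$ up to the end of any block therefore span the same space as the rows of $S$ up to the end of the corresponding half.

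Elimination on $QS$ thus gives the counts of all the halves, and those with count zero are discarded. After $\lceil\log_2r\rceil$ rounds, $I'$ is known. One more sweep gives $S[I',:]$, and elimination on this matrix gives $\mathcal R_S$.

There are $\lceil r/s\rceil$ batches, each with $O(\log N)$ sweeps. The choices of $s$ and the probability estimate are those of Theorem 4.1. □

## 5 APPLICATIONS AND COMPARISON OF COSTS

We first return to the SP, and count bit operations.

**Corollary 5.1.** *Let $A\in\mathbb Q^{m\times n}$ have full row rank and no zero column, with numerators and denominators of $O(\log N)$ bits. For any given ordering of the columns, the basic indexes of the SP can be found with high probability in $\tilde O(mN+m^{3/2}N^{3/4})$ bit operations and $O(N\log N)$ bits of memory. For the ordering of [11], the resulting preconditioner satisfies (2.1).*

**Proof.** Let $p$ be a prime that divides neither a denominator of $A$ nor the numerator of $\det B$. Reduction modulo $p$ cannot increase any $\rho(j)$. It cannot decrease it either, because the basic columns remain independent. So the profile is unchanged.

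The excluded primes divide a nonzero integer of $N^{O(1)}$ bits, so there are $N^{O(1)}$ of them. A random prime of $O(\log N)$ bits, with a sufficiently large constant, avoids them with high probability. Apply Theorem 4.1 over $\mathbb F_p$. □

Once the ordering is given, this cost does not depend on $\Theta$, on the conditioning of $A$, or on the fill-in of its factors. No pivot tolerance is involved.

**Corollary 5.2.** *Consider a simplicial complex with $n$ simplices, built one simplex at a time and given by its boundary matrix. Over any field, in exact arithmetic and with high probability,*

1. *the persistence barcode can be computed in $\tilde O(n^{5/2})$ operations with memory linear in the input, or in $\tilde O(n^{2.248})$ operations;*
2. *the Betti numbers of all the intermediate complexes can be computed in $\tilde O(n^{9/4})$ operations with working memory linear in the input, or in $\tilde O(n^{2.124})$ operations.*

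**Proof.** A simplex of dimension $d$ has $2^{d+1}-1\le n$ nonempty faces. Hence each column of the boundary matrix has at most $\log_2(n+1)$ nonzero entries, and $N=O(n\log n)$.

By the pairing lemma of [6], simplices $i$ and $j$ form a persistence pair exactly when the analogue of (4.4) for lower left submatrices equals one. The unpaired simplices give the infinite bars. So item 1 follows from Theorem 4.2 after reversing the order of the rows.

If simplex $j$ has dimension $d$, its insertion lowers the Betti number of dimension $d-1$ by one when $j$ is in the column rank profile. Otherwise it raises the Betti number of dimension $d$ by one. Item 2 follows from Theorem 4.1. □

Table 1 collects the worst-case bounds when $m$, $n$, $r$ and $\operatorname{nnz}(A)$ are all of order $n$.

Table 1: Costs of the approaches, without logarithmic factors.

| Approach | Column rank profile | Rank profile matrix | Memory |
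|---|---|---|---|
| Gaussian elimination | $n^3$ | $n^3$ | $n^2$ |
| Fast elimination [7] | $n^\omega$ | $n^\omega$ | $n^2$ |
| Repeated Krylov rank computations [4, 13] | $n^3$ | $n^3$ | $n$ |
| This paper, without fast matrix multiplication | $n^{9/4}$ | $n^{5/2}$ | $n$ |
| This paper, with fast matrix multiplication | $n^{2.124}$ | $n^{2.248}$ | $n^2$ |

## 6 CONCLUSIONS

The fill-in that arises when the basis of the SP is selected can be avoided. In exact arithmetic, a randomized algorithm finds the same basis in memory proportional to the input, with the work of $\tilde O(N^{1/4})$ complete runs of a conjugate direction recurrence. The saving comes from identity (4.2), which lets one small block certify a whole range of lower bounds on ranks.

The results are complexity bounds, and no numerical experiments are reported. Applying the preconditioner still requires solving systems with $B$. We do not know whether the rank profile can be computed in $\tilde O(N^2)$ operations, the cost of a single rank.

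**RESUMO.** O precondicionador Separador utiliza as primeiras colunas linearmente independentes da matriz de restrições reordenada. Apresentamos um algoritmo de Monte Carlo, em aritmética exata, que encontra essas colunas com $\tilde O(N^{9/4})$ operações e memória $O(N)$, sendo $N$ o tamanho da entrada. Com multiplicação rápida de matrizes e mais memória, o expoente cai para $2{,}124$. Para as posições dos pivôs e para a homologia persistente de filtrações simpliciais, os expoentes correspondentes são $5/2$ e $2{,}248$.

**Palavras-chave:** Método de Pontos Interiores, precondicionador Separador, perfil de posto.
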